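# Nonrecursive relaxation of entropy on a compact energy surface

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how long a computable Hamiltonian system can take to lose its coarse-grained information. We construct arbitrarily small computable $C^\infty$ perturbations of the harmonic oscillator with two degrees of freedom whose flow on one compact energy surface is mixing. For every finite measurable partition of this surface, and every nonequilibrium initial density that is constant on the cells, the information tends to zero. However, the time after which it stays below $1/k$ eventually exceeds every recursive function of $k$. The perturbation can be chosen so that this time eventually exceeds any prescribed function computable from the halting problem. For computable partitions and initial densities this is optimal, and the time average of the information decays at a recursive rate.

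## 1 Introduction

According to the second law of thermodynamics, an isolated system forgets its initial state. In classical mechanics this is seen after coarse graining. Phase space is divided into cells, and the information is the relative entropy of the cell probabilities with respect to equilibrium. If the motion on the energy surface is mixing, the information tends to zero. To use this fact one must know how long to wait, so it is natural to ask whether the waiting time can be computed.

It has been known since Turing [1] that computable data can define noncomputable quantities. Pour-El and Richards [2] found this for the wave equation, and Moore [3] for the motion of a particle. Kim [4] raised the question for coarse-grained entropy. That paper gives a computable Hamiltonian on $\mathbb R^6$ and a computable initial density whose information capacity, measured with a cubic grid, is bounded by no recursive function of time. The example needs an unbounded region with unbounded stretching rates, and the nonrecursive set is written into a special initial density. As [4] stresses, the entropy also depends on the partition.

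With finitely many cells on a compact energy surface the entropy is bounded, and the question becomes one about time scales. V'yugin [5] and Avigad, Gerhardy and Towsner [6] showed that ergodic averages in a computable system need not converge at a computable rate. Such examples cannot be ergodic, because in computable ergodic systems the rate is computable [6, 7]. One might therefore expect relaxation times to have recursive bounds in mixing systems.

In this article we show that they need not. On one compact energy surface of a slightly perturbed harmonic oscillator, the flow is mixing and the relaxation time grows faster than every recursive function. The same Hamiltonian works for all finite measurable partitions and all nonequilibrium densities constant on their cells (Theorem 2). Thus neither unbounded motion, nor a special density, nor a special partition is needed for nonrecursive behavior. For computable data we also prove a matching upper bound (Theorem 1).

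The construction uses the conjugation method of Anosov and Katok [8], by which Katok [9] obtained ergodic perturbations of oscillators. Mixing comes from successive shears produced by a change of speed, as in Fayad's flows on the three-torus [10]. The use of small, nearly independent sets on which a mixing flow is almost periodic is also due to Fayad [11], who obtained singular spectrum in this way. Mixing limits of conjugated rotations appear in [12] and, on the disc, in the recent preprint [13]. What is new here, to our knowledge, is the optimal nonrecursive lower bound, valid for all partitions in one computable mixing Hamiltonian system.

## 2 Entropy, information and relaxation time

Let $H$ be a smooth Hamiltonian and let $\Sigma=\{H=E\}$ be a compact energy surface which is *regular*, meaning that $\nabla H\ne0$ on it. Let $\phi_t$ be the flow on $\Sigma$ and $\mu$ the normalized microcanonical measure. We write $U_tf=f\circ\phi_t$, and we use $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the real space $L^2(\mu)$. The flow is *mixing* if $\langle U_tf_1,f_2\rangle\to\int f_1\,d\mu\int f_2\,d\mu$ as $t\to\infty$, for all $f_1,f_2$.

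Partition $\Sigma$ into measurable cells $C_1,\dots,C_N$ of measures $\mu_i>0$. As in [4], the initial probability density $\rho$ takes a constant value $\rho_i$ on each cell. It is *nonequilibrium* if $\rho\not\equiv1$. The cell probabilities and the information are
$$
P_i(t)=\langle U_t1_{C_i},\rho\rangle,\qquad I(t)=\sum_iP_i(t)\log\frac{P_i(t)}{\mu_i},
$$
with natural logarithms. For cells of equal measure, the entropy is $S(t)=\log N-I(t)$.

Put $f=\rho-1$. Then $P_i(t)-\mu_i=\langle U_t1_{C_i},f\rangle$ and $\langle U_tf,f\rangle=\sum_i(\rho_i-1)(P_i(t)-\mu_i)$. Pinsker's inequality and the inequality $\log x\le x-1$ give
$$
\frac{\langle U_tf,f\rangle^2}{2\|f\|_\infty^2}\le I(t)\le\sum_i\frac{\langle U_t1_{C_i},f\rangle^2}{\mu_i}. \tag{1}
$$
Hence $I(t)\to0$ for a mixing flow. We define the *relaxation time* by
$$
\tau(k)=\inf\{T\ge0:\ I(t)\le1/k\ \text{ for all }t\ge T\}.
$$

## 3 Computability preliminaries

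Computable numbers, functions and sequences are understood as in [2].

**Definition 1.** A smooth function is *$C^\infty$-computable* if its partial derivatives of all orders form a computable sequence of functions.

This class is closed under algebraic operations, composition, integration, and effective limits in all $C^j$ norms. It is also closed under taking nondegenerate inverse and implicit functions, and flows of complete vector fields. These operations are algorithmic, and so is the evaluation of $C^j$ norms on the compact domains used below [2, 14, 15, 16].

**Definition 2.** A partition is *computable* if an algorithm, given $i$ and $j$, finds a polynomial with rational coefficients within $2^{-j}$ of $1_{C_i}$ in $L^2(\mu)$.

**Definition 3.** A function $g:\mathbb N\to\mathbb N$ is *limit recursive* if $g(k)=\lim_{s\to\infty}g(k,s)$ for a recursive function $g(k,s)$.

By Shoenfield's limit lemma [17], these are exactly the functions computable with an oracle for the halting problem.

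**Example.** Let $g(k)$ be the longest running time of a halting $k$-state Turing machine started on a blank tape. This function is limit recursive, and it eventually exceeds every recursive function [18].

We first establish the limits that any example must respect.

**Theorem 1.** *Let $H$ be $C^\infty$-computable, let $E$ be computable, and let $\Sigma$ be compact and regular with mixing flow. Suppose that the partition and the values $\rho_i$ are computable. Then:*

*(a) $I(t)$ is a computable function of $t$;*

*(b) $\lceil\tau(k)\rceil$ is limit recursive;*

*(c) there is a recursive function $\bar\tau$ such that $T^{-1}\int_0^TI(t)\,dt\le1/k$ for all $T\ge\bar\tau(k)$.*

*Proof.* (a) Finitely many computable charts cover $\Sigma$, and $\mu$ has a computable density in each. Thus integrals of computable functions are computable. Since $U_t$ is an isometry, Definition 2 makes $P_i(t)$ an effective uniform limit of computable functions. Finally, $x\log x$ is computable on $[0,1]$.

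(b) By (a) we can enumerate the rational $t\ge0$ with $I(t)>1/k$. Let $g(k,s)$ be the largest $\lceil t\rceil$ found in $s$ steps, or $0$ if none is found. Since $I$ is continuous and tends to zero, the limit is $\lceil\tau(k)\rceil$.

(c) We apply the argument of [7] to the product flow. With $f=\rho-1$, let
$$
\Delta(T)=\Big\|\frac1T\int_0^TU_{-t}f\otimes U_{-t}f\,dt\Big\|_{L^2(\mu\otimes\mu)} .
$$
Then $\Delta(T)^2=T^{-2}\int_0^T\!\int_0^T\langle U_{t-s}f,f\rangle^2\,ds\,dt$ is computable and tends to zero. By (1) and the Cauchy–Schwarz inequality, $T^{-1}\int_0^TI\,dt\le N\Delta(T)$. Cutting $[0,T]$ into intervals of length $T'$ and a remainder gives
$$\Delta(T)\le\Delta(T')+\|f\|^2T'/T.$$
It suffices to search for an integer $T'$ with $\Delta(T')<1/(2Nk)$ and to take $\bar\tau(k)>2Nk\|f\|^2T'$. ∎

## 4 Construction of the Hamiltonian

Let $H_0=\pi(p_1^2+q_1^2+p_2^2+q_2^2)$ be the harmonic oscillator of period one. In this section and the next we prove the following result.

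**Theorem 2.** *Let $g$ be limit recursive, let $r\ge2$ be an integer, and let $\varepsilon>0$. There is a $C^\infty$-computable Hamiltonian $H$ on $\mathbb R^4$ such that $H-H_0$ has compact support and $\|H-H_0\|_{C^r}<\varepsilon$. The surface $\Sigma=\{H=\pi\}$ is regular and diffeomorphic to the three-sphere, and it has the following properties.*

*(a) The flow on $\Sigma$ is mixing.*

*(b) Let $f\in L^\infty(\mu)$ be nonzero with mean zero. For every sufficiently large $k$ there is $t\ge g(k)$ such that $\langle U_tf,f\rangle\ge\|f\|^2/(8k)$.*

*(c) For every finite measurable partition and every nonequilibrium density constant on its cells, $\tau(k)\ge g(k)$ for all sufficiently large $k$.*

The thresholds for $k$ depend on $f$ in (b), and on the partition and density in (c).

We first build a flow on the sphere as a limit of flows with closed orbits. At stage $n$ the orbits in a set of measure $\epsilon_n$ have a common period, which causes a revival of information. On most of the complement the period varies, which causes mixing. The sequence $\epsilon_n$ tends to zero, but it may return to a given value after a nonrecursively long delay.

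### Coordinates

Put $z_j=p_j+iq_j$, and write the unit sphere $M$ as
$$
z_1=\sqrt y\,e^{2\pi i\theta_1},\qquad z_2=\sqrt{1-y}\,e^{2\pi i\theta_2},
$$
where $0\le y\le1$ and $\theta_j\in\mathbb T=\mathbb R/\mathbb Z$. Its normalized volume is $m=dy\wedge d\theta_1\wedge d\theta_2$. We call the circles $y=0$ and $y=1$ the *axes*. Let $R^\alpha_s$ be the flow of $L_\alpha=\partial_{\theta_1}+\alpha\partial_{\theta_2}$. The Hamiltonian field of $H_0$ on $M$ is $L_1$.

We define $C^j$ norms on $M$ by extending radially to the shell $1/2\le|z|\le2$. The letter $C$ denotes absolute constants. All cutoff functions are chosen $C^\infty$-computable. In particular, fix a pulse function $W$ with $0\le W\le1$, support in $[1,2]$ and integral $1/2$.

Consider vector fields $Y'/u'$ on $M$ with $\|Y'-L_1\|_{C^1}\le1/2$ and $\|u'-1\|_{C^1}\le1/2$. By Gronwall's inequality there is an integer $K$ such that the flows of any two of them satisfy
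$$
|\phi'_tz-\phi''_tz|\le e^{K(1+|t|)}\big(\|Y'-Y''\|_{C^0}+\|u'-u''\|_{C^0}\big). \tag{2}
$$

### Two lemmas

The first lemma replaces the tori $y=\text{const}$ by new tori, most of which cross the old ones in exactly the same way. It will let us cancel an old shear exactly.

**Lemma 1.** *Given rationals $\alpha$ and $0<\delta<1/4$, one can compute a $C^\infty$-computable diffeomorphism $\kappa$ of $M$ that preserves $m$, commutes with $R^\alpha$, equals the identity near the axes, and has the following property. If a function $F$ on $[0,1]$ is constant on $[0,\delta]$ and on $[1-\delta,1]$, then $F\circ y\circ\kappa$ is independent of $y$ in the region $\delta\le y\le1-\delta$.*

*Proof.* Write $\alpha=a/b$ in lowest terms. Complete $\psi=b\theta_2-a\theta_1$ to unimodular coordinates $(\psi,\vartheta)$ on $\mathbb T^2$. The flow $R^\alpha$ translates only $\vartheta$, so we work on the annulus of the variables $(y,\psi)$.

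Put $\eta=\delta^2/16$ and $J=[\eta,1-\eta]$. Choose three smooth functions:

- $\gamma:\mathbb T\to[0,1]$, with $\gamma(0)=\gamma(1/2)=1$ and $\gamma=0$ where $|\cos2\pi\psi|\le1-\eta$;
- $\chi:[0,1]\to[0,1]$, equal to $1$ on $[\eta/2,1-\eta/2]$ and to $0$ near the endpoints;
- $\Lambda:[0,1]\to\mathbb R$, with $\Lambda=0$ on $J$ and $\Lambda'>2|\chi'|$ outside $J$.

Define
$$
B_0(y,\psi)=\Lambda(y)+\chi(y)\big(\cos2\pi\psi+\eta\,y\,\gamma(\psi)\big).
$$
We have $\partial_yB_0\ge0$, with equality only if $y\in J$ and $\gamma(\psi)=0$. At such points $\partial_\psi B_0=-2\pi\sin2\pi\psi\ne0$. Thus $B_0$ has no critical points, and its minimum and maximum are attained exactly on the two boundary circles. Its level sets are therefore circles. Each crosses the segment $\psi=0$ once and transversally, because $\partial_yB_0>0$ there.

Let $B(y,\psi)$ be the area of $\{B_0\le B_0(y,\psi)\}$. The derivative of this area with respect to the level is the period of the Hamiltonian flow of $B_0$, which is smooth and positive. Hence $B$ is smooth, and every orbit of the field $(\partial_yB)\partial_\psi-(\partial_\psi B)\partial_y$ has period one. Let $\Theta\in\mathbb T$ be the time along this field, measured from $\psi=0$.

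The map $(B,\Theta)$ is a diffeomorphism of the annulus with $dB\wedge d\Theta=dy\wedge d\psi$. Near the boundary it is the identity. Put
$$\kappa(y,\psi,\vartheta)=(B,\Theta,\vartheta).$$
This map is obtained from flows, transversal return times, integrals and inverse functions, so it is $C^\infty$-computable.

For the last property, fix $\psi$ and let $y$ vary in $J$. If $\gamma(\psi)=0$, then $B$ does not vary. Otherwise $|B_0|>1-2\eta$, with a sign independent of $y$. The area of $\{|B_0|\ge1-2\eta\}$ is at most
$$
2\eta+\big|\{\psi:|\cos2\pi\psi|\ge1-2\eta\}\big|\le2\eta+2\sqrt\eta\le\delta .
$$
So either $B\le\delta$ for all $y\in J$, or $B\ge1-\delta$ for all $y\in J$. In every case $F(B)$ is independent of $y$. ∎

The second lemma estimates the effect of a shear, uniformly in $\alpha$. The integration by parts is a standard device for time changes; see for example [19]. For a closed interval $G\subset(0,1)$, put $|f|_G=\sup_{y\in G,\,\theta}(|f|+|\partial_yf|)$.

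**Lemma 2.** *Let $0<c\le1\le A$, and let $v$ be smooth on $M$ with $1/2\le v\le2$. Suppose that for $y\in G$,*
$$
|\partial_yv|\le A,\qquad|\partial_y^2v|\le A,\qquad\int_0^s(\partial_yv)\circ R^\alpha_{s'}\,ds'\ge cs-A\quad(s\ge0).
$$
*Let $\zeta_t$ be the flow of $Z=L_\alpha/v$. Then for smooth $f_1,f_2$ and $t\ge4A/c$,*
$$
\Big|\int_{y\in G}f_1\cdot\big((Zf_2)\circ\zeta_t\big)\,v\,dm\Big|\le\frac{250A^2}{c^2t}\,|f_1|_G\,|f_2|_G .
$$

*Proof.* We have $\zeta_t=R^\alpha_s$, where $s=s(t,y,\theta)\in[t/2,2t]$ solves $\int_0^sv\circ R^\alpha_{s'}\,ds'=t$. Put $D=\int_0^s(\partial_yv)\circ R^\alpha_{s'}\,ds'$. Then $ct/4\le D\le2At$ and $\partial_ys=-D/(v\circ\zeta_t)$. It follows that
$$|\partial_yD|\le As+A|\partial_ys|\le6A^2t.$$
The chain rule gives
$$
(Zf_2)\circ\zeta_t=\frac{(\partial_yf_2)\circ\zeta_t-\partial_y(f_2\circ\zeta_t)}{D}.
$$
Assume $|f_1|_G,|f_2|_G\le1$. The first term contributes at most $8/(ct)$ to the integral. In the second term integrate by parts in $y$. The boundary terms contribute at most $16/(ct)$, and the remaining integral is bounded by
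$$
\sup\Big|\partial_y\frac{f_1v}{D}\Big|\le\frac{12A}{ct}+\frac{192A^2}{c^2t}.
$$
Adding these bounds proves the lemma. ∎

### The schedule

Put $g^*(k)=\max_{j\le(k+1)^3}g(j)$. This function is limit recursive; let $g^*(k,s)$ be a recursive approximation to it. List effectively, without repetition, all pairs $(k,s)$ with $k\ge5$ such that $s=0$ or $g^*(k,s)\ne g^*(k,s-1)$.

Divide the stages $n=1,2,\dots$ into consecutive blocks, one for each listed pair. The block of $(k,s)$ has $k^2$ stages, and on it we set
$$
\epsilon_n=1/k,\qquad g_n=g^*(k,s).
$$
Both sequences are computable. Each $k$ has only finitely many blocks, so $\epsilon_n\to0$.

Let $\mathcal B_k$ be the block of $k$ with the largest $s$. On it $g_n=g^*(k)$. These blocks are disjoint, so $\min\mathcal B_k\to\infty$. The algorithm never needs to recognize them.

### The induction

At stage $n$ we construct an $m$-preserving diffeomorphism $h_n$, a positive function $u_n$, and a rational $\alpha_n$ with denominator $b_n$ in lowest terms. We write
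$$
Y_n=(h_n)_*L_{\alpha_n},\qquad y_n=y\circ h_n^{-1},\qquad w_n=W(y_n/\epsilon_n),\qquad\tilde u_n=u_n\circ h_n,
$$
and let $\bar u_n(y)$ be the average of $\tilde u_n$ over $\theta$.

Near the axes, $h_n$ will be the identity and $u_n$ will equal $1$. Also, $\tilde u_n$ will be a trigonometric polynomial of degree at most $d_n<b_n$ in each angle. Consequently its average along each orbit of $R^{\alpha_n}$ is exactly $\bar u_n(y)$.

Start with $h_0=\mathrm{id}$, $u_0=1$, $\alpha_0=1$ and $d_0=T_0=0$. An integer $r_0\ge2$ and a rational $0<\sigma_0\le1/2$ will be fixed at the end of the section. Stage $n\ge1$ has five steps.

*Step 1: new tori.* Choose a positive rational $\delta_n\le\min(\epsilon_n,2^{-n})$ such that $\bar u_{n-1}=1$ outside $(\delta_n,1-\delta_n)$. Let $\kappa_n$ be given by Lemma 1 for $\alpha_{n-1}$ and $\delta_n$. Put $h_n=h_{n-1}\circ\kappa_n$. Then
$$
Y_{n-1}=(h_n)_*L_{\alpha_{n-1}}. \tag{3}
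$$

*Step 2: new speed.* Put $G_n=[3\epsilon_n,1-\epsilon_n]$. Choose a smooth function $\xi_n(y)$, supported in $[2\epsilon_n,1-\epsilon_n/2]$, with $\xi_n'=1$ on $G_n$. Let $v_n$ be the Fourier series of $\tilde u_{n-1}\circ\kappa_n$ in $\theta$, truncated at degree $d_n\ge1$. Define $u_n$ by
$$
\tilde u_n=v_n+c_n\xi_n(y).
$$
Take $d_n$ so large, and the rational $c_n\in(0,1]$ so small, that
$$
\|u_n-u_{n-1}\|_{C^{n+r_0}}\le\sigma_{n-1}/2. \tag{4}
$$
This is possible because $\tilde u_{n-1}\circ\kappa_n=u_{n-1}\circ h_n$ is smooth and equals $1$ near the axes.

Since $\kappa_n$ commutes with $R^{\alpha_{n-1}}$, the average of $\tilde u_{n-1}\circ\kappa_n$ along this flow is $\bar u_{n-1}\circ y\circ\kappa_n$. By Lemma 1 it is independent of $y\in[\delta_n,1-\delta_n]$. This average consists of the modes $e^{2\pi i\,l\cdot\theta}$ with $l_1+l_2\alpha_{n-1}=0$. The coefficients of these modes in $v_n$ are therefore constant on that interval. Taking $l=0$ shows that
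$$
\bar u_n\text{ is constant on }[\epsilon_n,2\epsilon_n]. \tag{5}
$$

It also follows that on $G_n$ the function $\partial_y\tilde u_n-c_n$ contains only modes with $|l_1+l_2\alpha_{n-1}|\ge1/b_{n-1}$. Suppose that
$$
|\alpha-\alpha_{n-1}|\le1/(2d_nb_{n-1}). \tag{6}
$$
Then these modes satisfy $|l_1+l_2\alpha|\ge1/(2b_{n-1})$. The integral of each along any orbit segment of $R^\alpha$ has modulus at most $b_{n-1}$. Hence we can compute an integer $A_n$ such that, for every $\alpha$ satisfying (6),
$$
\int_0^s(\partial_y\tilde u_n)\circ R^\alpha_{s'}\,ds'\ge c_ns-A_n\qquad(y\in G_n,\ s\ge0). \tag{7}
$$
We also require $A_n\ge1+|\partial_y\tilde u_n|+|\partial_y^2\tilde u_n|$ on $G_n$.

*Step 3: the shearing time.* Compute $K_n\ge1$ such that $|f\circ h_n|_{G_n}\le K_n\|f\|_{C^1}$ for all $f$. Choose an integer $T_n>T_{n-1}$ with
$$
T_n\ge1000\,nA_n^2K_n^2/c_n^2. \tag{8}
$$
This choice is made before $\alpha_n$ is chosen.

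*Step 4: new frequency.* Put $\alpha_n=\alpha_{n-1}+1/j$ for a large integer $j$, and define
$$
\beta_n=(\alpha_n-\alpha_{n-1})\,(h_n)_*(y\,d\theta_1).
$$
The form $y\,d\theta_1=(p_1dq_1-q_1dp_1)/2\pi$ is smooth on $M$. By (3),
$$
Y_n-Y_{n-1}=(\alpha_n-\alpha_{n-1})(h_n)_*\partial_{\theta_2},\qquad d\beta_n=\iota_{Y_n-Y_{n-1}}m .
$$

Let $\Pi_n$ be the average over the tori $y_n=\text{const}$, that is, the conditional expectation given $y_n$ for the measure $m$. Let $\Pi_n'$ be the time average over the closed orbits of $Y_n$. Let $\mathcal F_n$ consist of $w_1,\dots,w_n$ and all $f$ with $\|f\|_{C^1}\le1$.

Choose $j$ so large that $\alpha_n$ satisfies (6), that $b_n>\max(d_n,2g_n)$, and that
$$
\|Y_n-Y_{n-1}\|_{C^{n+r_0}}+\|\beta_n\|_{C^{n+r_0}}\le\tfrac12\sigma_{n-1}e^{-K(1+T_n)}, \tag{9}
$$
$$
\|\Pi_n'f-\Pi_nf\|_{C^0}\le2^{-n}\qquad(f\in\mathcal F_n). \tag{10}
$$
This is possible because $b_n\to\infty$ as $j\to\infty$. For (10), note that the orbit average replaces the integral over $\theta_2$ by a Riemann sum of mesh $1/b_n$. The error is at most $\sup|\partial_{\theta_2}(f\circ h_n)|/b_n$.

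*Step 5: tolerance for later stages.* Choose a positive rational $\sigma_n\le\sigma_{n-1}/2$ so small that
$$
\|f\|_{C^2}\le\sigma_n\ \Longrightarrow\ |\partial_y(f\circ h_n)|,\ |\partial_y^2(f\circ h_n)|\le c_n/2\ \text{ on }G_n, \tag{11}
$$
$$
2\sigma_n\,e^{K(1+16b_n/\epsilon_n)}\,(1+\|w_n\|_{C^1})\le2^{-n}. \tag{12}
$$

This completes stage $n$. The widths of the neighborhoods of the axes are known explicitly at each stage. Every other choice is made by searching until finitely many computable numbers satisfy strict inequalities. The whole induction is therefore algorithmic.

By (4) and (9), the limits $u=\lim u_n$, $Y=\lim Y_n$ and $\beta=\sum\beta_n$ are effective in every $C^j$ norm. They are $C^\infty$-computable and satisfy
$$
\|u-u_n\|_{C^2}\le\sigma_n,\qquad\|Y-Y_n\|_{C^1}\le\sigma_ne^{-K(1+T_{n+1})}. \tag{13}
$$
Moreover $u-1$, $Y-L_1$ and $\beta$ have $C^{r_0}$ norm at most $\sigma_0$, and so do $u_n-1$ and $Y_n-L_1$. Thus (2) applies to all the flows considered below.

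Our vector field is
$$X=Y/u.$$
It preserves the probability measure $\nu$ proportional to $u\,m$.

### The Hamiltonian

The restriction of $\Omega=\sum dp_j\wedge dq_j$ to $M$ is $\pi\,\iota_{L_1}m$. Let $\chi_0$ be a radial cutoff with values in $[0,1]$, supported in the shell and equal to $1$ near $M$. Extend functions and forms from $M$ by radial projection, and put
$$
\Omega_s=\Omega+s\,d(\pi\chi_0\beta),\qquad0\le s\le1 .
$$
For small $\sigma_0$ these forms are symplectic, and $\Omega_1$ restricts to $\pi\,\iota_Ym$ on $M$.

Following Moser [20], let $\Psi$ be the time-one map of the time-dependent field whose contraction with $\Omega_s$ is $-\pi\chi_0\beta$. Then $\Psi^*\Omega_1=\Omega$, and $\Psi$ is the identity outside the shell.

The Hamiltonian field of $H_0$ for the form $\Omega_1$ is tangent to $M$ and lies in the kernel of $\iota_Ym$. So on $M$ it equals $\lambda Y$, where the function $\lambda$ is close to $1$. Define
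$$
H_1=\pi+(H_0-\pi)\Big(1-\chi_0+\frac{\chi_0}{\lambda u}\Big),\qquad H=H_1\circ\Psi .
$$
The last factor in $H_1$ is positive, so $\{H_1=\pi\}=M$. On $M$ we have $dH_1=dH_0/(\lambda u)$, so the Hamiltonian field of $H_1$ for $\Omega_1$ is $X$ there. Thus $\Sigma=\Psi^{-1}(M)$ is regular, and $\Psi$ carries the flow of $H$ on $\Sigma$ to the flow of $X$.

The function $H$ is $C^\infty$-computable and equals $H_0$ outside the shell. It tends to $H_0$ in $C^\infty$ as $(u,Y,\beta)\to(1,L_1,0)$ in $C^\infty$. We fix $r_0$ large enough and $\sigma_0$ small enough to guarantee $\|H-H_0\|_{C^r}<\varepsilon$.

## 5 Time evolution of information

We identify $\Sigma$ with $M$ through $\Psi$, so that $\phi_t$ is the flow of $X$. We first show that the tori become equidistributed.

**Lemma 3.** *For $n\ge2$ and $f\in\mathcal F_{n-1}$,*
$$
\Big\|\Pi_nf-\int f\,dm\Big\|_{L^1(m)}\le16\cdot2^{-n}.
$$

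*Proof.* By (3), $\Pi_n\Pi'_{n-1}=\Pi_n$. Hence (10) gives $|\Pi_nf-\Pi_n\Pi_{n-1}f|\le2^{1-n}$.

Write $\Pi_{n-1}f=F(y_{n-1})$, where $|F|\le1$. Let $F_0$ equal $F$ on $(\delta_n,1-\delta_n)$ and $0$ elsewhere. Replacing $F$ by $F_0$ costs at most $2\delta_n$ in $L^1(m)$. Since $y_{n-1}\circ h_n=y\circ\kappa_n$, Lemma 1 shows that $\Pi_n(F_0(y_{n-1}))$ equals a constant $c\in[-1,1]$ outside a set of measure $2\delta_n$. Therefore
$$
\|\Pi_nf-c\|_{L^1(m)}\le2^{1-n}+6\delta_n\le8\cdot2^{-n}.
$$
Integrating gives $|\int f\,dm-c|\le8\cdot2^{-n}$, and the lemma follows. ∎

Let $\|f\|_{C^1}\le1$. By (2), (12) and (13), the average of $f$ along the flow of $Y$ over time $b_n$ differs from $\Pi_n'f$ by at most $C2^{-n}$. By (10) and Lemma 3, these averages tend to $\int f\,dm$ in $L^1$. The mean ergodic theorem now shows that the flow of $Y$ is ergodic for $m$.

The smooth density $d\mu/d\nu$ is invariant under the flow of $X$, which has the same orbits as $Y$. It is therefore constant, and $\mu=\nu$.

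*Proof of Theorem 2(a).* Let $f_1,f_2$ be smooth with $C^2$ norms at most $1$, and let $T_n\le t\le T_{n+1}$. Let $\phi^n_t$ be the flow of $X_n=Y_n/u$. It is conjugate by $h_n$ to the flow of $L_{\alpha_n}/(u\circ h_n)$.

By (7), (11) and (13), Lemma 2 applies with $v=u\circ h_n$, $G=G_n$, $c=c_n/2$ and $A=A_n$. The set where $y_n\notin G_n$ has $m$-measure $4\epsilon_n$. Using (8), we obtain
$$
\Big|\int f_1\cdot\big((X_nf_2)\circ\phi_t^n\big)\,u\,dm\Big|\le\frac1n+C\epsilon_n .
$$
By (2) and (13), $|\phi_t-\phi_t^n|\le\sigma_n$ and $|X-X_n|\le2\sigma_n$. Hence
$$
|\langle U_tXf_2,f_1\rangle|\le C(1/n+\epsilon_n+\sigma_n),
$$
and the right side tends to zero as $t\to\infty$.

It remains to see that the functions $Xf_2$, with $f_2$ smooth, are dense among the functions of mean zero in $L^2(\mu)$. If $f$ is orthogonal to all of them, then $\int f\,Yf_2\,dm=0$ for every smooth $f_2$. Thus $f$ is invariant under the flow of $Y$, and it is constant by ergodicity. ∎

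*Proof of Theorem 2(b).* Put $t_n=b_n\bar u_n(\epsilon_n)$, so that $g_n\le t_n\le2b_n$. The flow of $Y_n/u_n$ preserves $w_n$. By (5), its time-$t_n$ map is the identity on the support of $w_n$. Comparing this flow with $\phi_t$ by (2), (12) and (13), we get, for integers $1\le j\le8/\epsilon_n$,
$$
|\phi_{jt_n}z-z|\le2^{-n}\ \text{ on }\operatorname{supp}w_n,\qquad|w_n\circ\phi_{-jt_n}-w_n|\le C2^{-n}. \tag{14}
$$

Next we show that the pulses of one block cover $M$ evenly. Put
$$
Q_k=\frac2k\sum_{n\in\mathcal B_k}w_n .
$$
Each of the $k^2$ pulses has $m$-integral $1/(2k)$ and variance at most $1/(2k)$. In particular $\int Q_k\,dm=1$. For $j<n$ the covariance of $w_j$ and $w_n$ equals
$$\int w_n\Big(\Pi_nw_j-\int w_j\,dm\Big)\,dm,$$
which is at most $16\cdot2^{-n}$ by Lemma 3. Consequently
$$
\int(Q_k-1)^2\,dm\le\frac2k+128\sum_{n\in\mathcal B_k}2^{-n}\longrightarrow0. \tag{15}
$$

For a family $\mathbf F=(F_n)_{n\in\mathcal B_k}$ of bounded functions, define the seminorm
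$$
[\mathbf F]_k=\Big(\frac2k\sum_{n\in\mathcal B_k}\int w_nF_n^2\,d\mu\Big)^{1/2}.
$$
A single function is regarded as a constant family. Since $d\mu/dm$ is bounded, (15) gives $[v]_k\to\|v\|$ for every bounded $v$.

For $n\in\mathcal B_k$ put
$$
V_n=\frac1{8k}\sum_{j=1}^{8k}U_{jt_n},\qquad\mathbf Vv=(V_nv)_{n\in\mathcal B_k}.
$$
If $v$ is smooth, the first bound in (14) gives $[\mathbf Vv-v]_k\to0$. If $v$ is only bounded, convexity, the invariance of $\mu$ and the second bound in (14) give
$$
\int w_n(V_nv)^2\,d\mu\le\frac1{8k}\sum_{j=1}^{8k}\int(w_n\circ\phi_{-jt_n})\,v^2\,d\mu\le\int w_nv^2\,d\mu+C2^{-n}\|v\|^2 .
$$
Hence $\limsup_k[\mathbf Vv]_k\le\|v\|$.

Now write $f=v+(f-v)$ with $v$ smooth. The preceding estimates give
$$\limsup_k[\mathbf Vf-f]_k\le2\|f-v\|.$$
The right side can be made arbitrarily small, so $[\mathbf Vf]_k\to\|f\|$. Since $w_n\le1$, for all large $k$ we have
$$
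\tfrac12\|f\|^2\le[\mathbf Vf]_k^2\le2k\max_{n\in\mathcal B_k}\|V_nf\|^2 .
$$

Choose $n\in\mathcal B_k$ with $\|V_nf\|^2\ge\|f\|^2/(4k)$, and expand the square. The diagonal terms contribute $\|f\|^2/(8k)$. The other terms are correlations $\langle U_{jt_n}f,f\rangle$ with $1\le j<8k$, whose weights are positive and have sum less than one. One of these correlations is therefore at least $\|f\|^2/(8k)$. It occurs at a time
$$
t=jt_n\ge g_n=g^*(k)\ge g(k). \qquad∎
$$

*Proof of Theorem 2(c).* Apply the last proof to $f=\rho-1$. By (1), for every large $k$ there is $t\ge g^*(k)$ with
$$
I(t)\ge\frac{\|f\|^4}{128\,\|f\|_\infty^2\,k^2}>\frac1{k^3}.
$$
Given a large integer $j$, choose $k$ with $k^3\le j<(k+1)^3$. Then $I(t)>1/j$, so $\tau(j)\ge t\ge g^*(k)\ge g(j)$. ∎

Take $g$ from the Example in Section 3. Then every relaxation time in Theorem 2(c) eventually exceeds every recursive function, and any upper bound for one of them would decide the halting problem.

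The result is optimal in several respects. By Theorem 1(b), for computable data every lower bound on $\tau$ lies below a limit recursive function, and Theorem 2 attains all such functions. By Theorem 1(a) and (c), for such data the noncomputability cannot be moved to the function $I(t)$ itself or to the decay rate of its time average. Finally, two degrees of freedom are necessary, since a compact regular energy curve in the plane consists of periodic orbits and its flow is not mixing.

## 6 Summary

We constructed computable smooth Hamiltonians, arbitrarily close to a harmonic oscillator, whose flow on one compact energy surface is mixing. For every finite measurable partition and every nonequilibrium density constant on its cells, the information tends to zero, but small revivals occur after nonrecursively long delays. The relaxation time can be made to exceed any limit recursive function eventually, and for computable data this is the exact limit. The result concerns a single energy surface with its microcanonical measure. We do not claim it for a shell of energies, for analytic Hamiltonians, or for Hamiltonians of the form kinetic plus potential energy.
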